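# Almost-Sure Winning in Multi-Environment MDPs in Time Polynomial in the Antichains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-environment MDP (MEMDP) is a set of $k$ MDPs over common states, and a winning policy must succeed almost surely in each of them. Deciding whether one exists is PSPACE-complete. The winning region is described by two antichains: the maximal winning and the minimal losing beliefs. We show that reachability and Rabin objectives can be solved in time polynomial in the model and these two antichains, which need not be known in advance. Unless P = NP, neither antichain can be dropped from the bound, and no such bound holds for POMDPs. For controllers that observe each transition, $2k^2w$ memory states suffice, where $w$ bounds the number of maximal winning beliefs per state. This is tight up to a constant factor for all $w$ up to a bound exponential in $k$. For reachability in MEMDPs with $2^{\mathrm{poly}(k)}$ states, the worst-case memory of randomized controllers of this kind is $\Theta(2^k/\sqrt k)$.

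## 1 Introduction

A Markov decision process (MDP) describes an agent whose actions have random outcomes with known probabilities. Often there are several candidates for these probabilities. A multi-environment MDP (MEMDP) [2] lists $k$ candidates, called environments, one of which secretly governs the whole run. Van der Vegt, Jansen and Junges [1] proved that deciding whether one policy reaches a target almost surely in all environments is PSPACE-complete. They also showed that such a policy may need $2^{k/2}$ memory states.

The agent's knowledge is its *belief*, the set of environments not yet ruled out. A smaller belief never makes winning harder. The practical algorithm of [1] therefore stores only the maximal winning and the minimal losing beliefs it has found. For the full winning region, these two antichains can be tiny even when all $2^k-1$ nonempty beliefs are reachable. In [1] they serve as a data structure, and no bound on time or policy size is derived from them. We ask:

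> *If the two antichains are small, is the MEMDP easy to solve, and are small policies enough to win?*

There are two obstacles. An algorithm may build huge intermediate antichains on its way to a small result. Moreover, a policy that remembers only a maximal winning belief keeps discarding what it has learned, and may never reach the target.

*Our approach.* We first show that little has to be remembered beyond the maximal beliefs. For each environment, we contract cycles among them and pool the knowledge that can be gained along each cycle. An amortized argument shows that fewer than $2k$ beliefs per maximal belief and environment suffice.

Our algorithm then treats every belief as winning unless it is known to be losing, and explores maximal beliefs under a size budget. When an exploration fails, we repeat it on a strictly smaller set of environments. After at most $k$ repetitions, we obtain either a new minimal losing belief or a proof that the winning antichain is about as large as the budget. All work is thus charged to the *final* antichains.

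**Related work.** Three lines of work are relevant.

*MEMDPs.* PSPACE-completeness extends to Rabin objectives, for which policies that store the belief suffice [3]. For parity objectives, Chatterjee et al. [4] give an algorithm with running time $O(|S|^4|A|\,k\,2^k)$ and deterministic policies with memory $|S|\,k\,2^k$. Their policies try the environments in turn, an idea we reuse. Recent papers treat value approximation [5] and deterministic environments [6]. To our knowledge, no earlier bound for MEMDPs is in terms of the antichains.

*Antichains.* Antichain algorithms are standard for games of imperfect information [7], and related representations are used for partially observable MDPs (POMDPs) [9]. Berwanger et al. [8] point out that in such games the antichain representation does not by itself allow one to recover a winning strategy. For MEMDPs we recover a policy from the final antichain in polynomial time.

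*Borders of monotone functions.* The two antichains form the *border* of a monotone function [10]. Given a membership oracle, a border can be listed in time quasi-polynomial in its size [11,12]. In our setting, membership is itself the hard problem. Closest in spirit, Feldman and Shoham [13] infer invariants that have both a short CNF and a short DNF. They use a SAT oracle and an additional reachability assumption, and we need neither. Our lower bounds use the time-out argument of [14]. Cycle contraction goes back to algorithms for optimum branchings [15], and pooling resources along contracted cycles is familiar from key-and-door problems such as the IOI 2021 task *Keys*.

**Contributions.** We answer both parts of the question positively for reachability and Rabin objectives (Theorems 1 and 4). Unless P = NP, the time bound needs both antichains, and it fails for POMDPs and for the game abstraction of [1] (Theorems 2 and 3). We also close the gap between $2^{k/2}$ and $2^k$ for the memory of randomized reachability policies, in MEMDPs with $2^{\mathrm{poly}(k)}$ states (Theorem 5). Proofs not given in the main text are in the appendices.

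## 2 Problem Statement

We write $\mathit{Dist}(X)$ for the distributions over $X$, and $[n]=\{1,\dots,n\}$.

**Definition 1 (MEMDP).** A MEMDP $\mathcal N=\langle S,A,s_0,\{p_i\}_{i\in I}\rangle$ has finite sets $S$ of states, $A$ of actions and $I$ of environments, an initial state $s_0$, and transition functions $p_i\colon S\times A\to \mathit{Dist}(S)$.

Let $k=|I|$ and
$$E(s,a,s')=\{i\in I\mid p_i(s,a)(s')>0\}.$$
The *belief* of a path is the intersection of these sets over its transitions. A *policy* maps finite paths to distributions over actions.

A *Rabin objective* is a list of pairs $(F,G)$ of sets of states. A set $D\subseteq S$ is *accepting* if $D\cap F=\emptyset$ and $D\cap G\ne\emptyset$ for some pair in the list. A run satisfies the objective if the states it visits infinitely often form an accepting set. Reaching a set $T$ is the special case $(\emptyset,T)$, after making $T$ absorbing. We write $|\mathcal N|$ for the size of an explicit encoding of the MEMDP and its objective.

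In all constructions, $\top$ is the absorbing target and $\bot$ is an absorbing non-target state. Unspecified actions lead to $\bot$.

**Definition 2 (Border and width).** A *pair* $\langle s,J\rangle$ with $s\in S$ and $J\subseteq I$ is *winning* if one policy, started in $s$, satisfies the objective with probability one in every environment of $J$. Otherwise it is *losing*. It lies *below* $\langle s,J'\rangle$ if $J\subseteq J'$.

Let $\mathsf{Win}$ be the set of winning pairs, $W^{\max}$ its maximal elements, and $L^{\min}$ the minimal losing pairs. The *border size* is $\beta=|W^{\max}|+|L^{\min}|$. The *width* $w$ is the largest number of pairs in $W^{\max}$ that share a state.

The set $\mathsf{Win}$ is downward closed and contains every $\langle s,\emptyset\rangle$. In particular, $|S|\le|W^{\max}|$.

**Definition 3 (FSC).** A *finite state controller* has a finite set $Q$ of memory states, an initial memory state, an action map $Q\times S\to\mathit{Dist}(A)$, and an update map $Q\times S\times A\times S\to\mathit{Dist}(Q)$. It is *deterministic* if both maps use only Dirac distributions.

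The update reads the transition just taken, as the belief update does. Memory can therefore be renumbered at each state, and it suffices to count the memory states that occur at any one state. In [1] the update reads only the new state. A deterministic FSC can be put in that form at the cost of a factor $|S|$.

*Example 1.* In the missing card game [4], environment $i$ is a deck of $k\geq 2$ cards from which card $i$ was removed. Drawing in $s_0$ leads to a state $c_j$ for a random $j\ne i$, and then back to $s_0$. Guessing $j$ leads to $\top$ if $j=i$ and to $\bot$ otherwise.

Every nonempty belief is reachable. Yet all pairs outside $\bot$ are winning, so $w=1$ and $\beta=2k+3$. A controller that remembers only the maximal belief $I$ can never risk a guess. ∎

> Given a MEMDP and an objective, the **Decision Problem** is whether $\langle s_0,I\rangle$ is winning. The **Policy Problem** is to construct a winning FSC if it is. The antichains are not part of the input.

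Section 3 develops our main tool. Section 4 treats running time, and Section 5 treats memory.

## 3 A Reduction to Few Beliefs

In this section, we test an optimistic estimate of the winning region while visiting only a few beliefs below each maximal one.

### 3.1 Hypotheses and Anchors

**Definition 4 (Hypothesis).** A *hypothesis* is a downward closed set $H\supseteq\mathsf{Win}$ of pairs. An action $a$ is *$H$-safe* at $\langle s,J\rangle$ if $\langle s',J\cap E(s,a,s')\rangle\in H$ for all $s'\in S$.

An action that is $H$-safe at a pair is $H$-safe at every pair below it. We count a membership test for $H$ as one step. In our applications it takes polynomial time.

**Lemma 1.** *Let $\sigma$ win from $\langle s,J\rangle$. Let $\pi$ be a path from $s$ to $s'$ with positive probability under $\sigma$ in some environment of $J$, and let $J'$ be the intersection of $J$ with the belief of $\pi$. Then $\langle s',J'\rangle$ is winning. Every action in the support of $\sigma(\pi)$ is $H$-safe at $\langle s',J'\rangle$, for every hypothesis $H$.*

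Indeed, $\pi$ has positive probability in every environment of $J'$, and the objective ignores finite prefixes. So the continuation of $\sigma$ wins from $\langle s',J'\rangle$. Applying this to the one-step extensions of $\pi$ gives the second claim.

Fix a hypothesis $H$ and a set $Y\subseteq H$ of pairs $x=\langle s_x,U_x\rangle$ with $U_x\neq\emptyset$. We call them *anchors*. Let $Y_i=\{x\in Y\mid i\in U_x\}$.

**Definition 5 (Knowledge graph).** The *knowledge graph* of environment $i$ has the nodes $(x,J)$ with $x\in Y_i$ and $i\in J\subseteq U_x$. It has an edge $(x,J)\xrightarrow{a}(y,J')$ if $a$ is $H$-safe at $\langle s_x,J\rangle$ and
$$i\in J\cap E(s_x,a,s_y)\subseteq J'.$$

An edge is a safe step that is possible in environment $i$, after which the agent may forget some of its knowledge.

### 3.2 Contracting the Knowledge Graph

The knowledge graph can be exponentially large. We keep a small part of it, organized by a partition of $Y_i$ into *blocks*. Each block $B$ carries a set $K_B\ni i$, which represents the knowledge obtainable inside $B$. A *link* from block $B$ to block $B'$ is an edge $(x,K_B)\xrightarrow{a}(y,U_y)$ with $x\in B$ and $y\in B'$.

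**Lemma 2.** *In time polynomial in $|\mathcal N|$ and $|Y|$, one can compute blocks, sets $K_B$, and a set $N_i$ of nodes such that, for every block $B$ and all $x,y\in B$:*

- *(a) $N_i$ contains $(x,U_x)$ and $(x,K_B)$, and every $(x,J)\in N_i$ has $J\supseteq K_B$.*
- *(b) There is a path from $(x,U_x)$ to $(y,K_B)$ through nodes of $N_i$ with anchors in $B$.*
- *(c) At most $1+2(|U_x|-|K_B|)$ nodes of $N_i$ have anchor $x$.*
- *(d) Every link $(x,K_B)\xrightarrow{a}(y,U_y)$ has $K_B\subseteq E(s_x,a,s_y)$.*

*Moreover, the links between distinct blocks form an acyclic graph.*

We repeatedly contract a cycle of links and record the knowledge gained on one tour around it. The tour starts in the block that already knows the most. An anchor then gains new nodes only in proportion to the improvement in its block's knowledge, which gives (c).

### 3.3 Probing a Hypothesis

Apply Lemma 2 to every environment. We call $Y$ *closed* if the following holds for every $i$, every $(x,J)\in N_i$, every $H$-safe action $a$ at $\langle s_x,J\rangle$, and every state $s'$: the successor pair $\langle s',J\cap E(s_x,a,s')\rangle$ has an empty belief or lies below an anchor.

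A block is a *sink* if it has no link to another block. Let $B$ be a sink block of environment $i$. A *goal* for $B$ is an accepting set $D\subseteq\{s_x\mid x\in B\}$ with an action $d(s)$ for each $s\in D$, such that:

- $d(s)$ is $H$-safe at $\langle s,K_B\rangle$, and
- in environment $i$ under $d$, the set $D$ is strongly connected and cannot be left.

**Lemma 3.** *Let $Y$ be closed. In time polynomial in $|\mathcal N|$ and $|Y|$, one can find a goal for every sink block that has one. Furthermore:*

1. *If a sink block $B$ has no goal, then $\langle s_x,K_B\rangle\in H$ is losing for all $x\in B$.*
2. *If all sink blocks have goals, then all anchors are winning. Within the same time bound, one can construct a deterministic FSC that wins from any chosen anchor. It has at most $2k^2\max_s|\{x\in Y\mid s_x=s\}|$ memory states.*

In the first case, environment $i$ traps every safe policy in $B$, where nothing more can be learned. In the second case, the controller bets on the environments in turn. Whenever a step goes against its plan, it forgets everything except an anchor and places the next bet.

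Algorithm 1 applies the lemma to a pair $\langle s,V\rangle\in H$ with $V\neq\emptyset$, under a budget $b\geq1$.

**Algorithm 1** (Probing)

```
function Probe(H, s, V, b)
    Y ← {⟨s,V⟩}
    loop
        apply Lemma 2 to Y for every i ∈ V
        if Y is closed then break
        take a successor pair ⟨s',J⟩ that violates closedness
        greedily enlarge J to a maximal U ⊆ V with ⟨s',U⟩ ∈ H
        Y ← Y ∪ {⟨s',U⟩}
        if |Y| > b then return overflow(Y)
    if some sink block B has no goal then
        return lose(s_x, K_B) for some x ∈ B
    return win(the FSC of Lemma 3 for ⟨s,V⟩)
```

Every iteration that does not exit the loop adds a new anchor, so the running time is polynomial in $|\mathcal N|$ and $b$. Every anchor is maximal among the pairs of $H$ whose belief is contained in $V$.

## 4 Computational Complexity

**Theorem 1.** *For reachability and Rabin objectives, the decision and policy problems can be solved deterministically in time polynomial in $|\mathcal N|+\beta$. The FSC returned is deterministic and has at most $2k^2w$ memory states.*

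We prove this in Section 4.1. Sections 4.2 and 4.3 show the limits of such a bound.

### 4.1 Solving MEMDPs in Time Polynomial in the Border

Algorithm 2 maintains a set $L\subseteq L^{\min}$. Its hypothesis $H_L$ consists of all pairs that have no member of $L$ below them. After an unsuccessful probe of $\langle s,V\rangle$, it examines the following candidates:
$$
\begin{aligned}
\mathrm{Next}(\mathsf{lose}(s',K),V)&=\{\langle s',K\setminus\{j\}\rangle\mid j\in K,\ K\neq\{j\}\},\\
\mathrm{Next}(\mathsf{overflow}(Y),V)&=\{\langle s',U\rangle\in Y\mid U\ne V\}.
\end{aligned}
$$
All candidates lie in $H_L$, and their beliefs are nonempty proper subsets of $V$.

**Algorithm 2** (Border search)

```
function Solve(N)
    L ← ∅;  b ← 1
    while ⟨s0,I⟩ ∈ H_L do
        V ← I;  r ← Probe(H_L, s0, I, b)
        if r = win(C) then return C
        while some ⟨s,J⟩ ∈ Next(r,V) has Probe(H_L, s, J, b) ≠ win do
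            V ← J;  r ← Probe(H_L, s, J, b)
        if r = lose(s,K) then L ← L ∪ {⟨s,K⟩} else b ← 2b
    return "losing"
```

**Lemma 4.** *Suppose $L\subseteq L^{\min}$, and consider the value of $r$ when the inner loop ends.*

1. *If $r=\mathsf{lose}(s,K)$, then $\langle s,K\rangle\in L^{\min}\setminus L$.*
2. *If $r=\mathsf{overflow}(Y)$, then $b<2|W^{\max}|$.*

*Proof.* Since $L$ contains only losing pairs, $H_L$ is a hypothesis. When the loop ends, all candidates are winning by Lemma 3.

In the first case, $\langle s,K\rangle$ is losing, and removing any one environment makes it winning. So it is minimal. It is not in $L$ because it lies in $H_L$.

In the second case, consider an anchor $\langle s,U\rangle$ with $U\ne V$. It is winning, so it lies below some $\langle s,U^*\rangle\in W^{\max}$. The pair $\langle s,U^*\cap V\rangle$ is winning and hence in $H_L$. Maximality of the anchor gives $U=U^*\cap V$. Distinct such anchors therefore yield distinct members of $W^{\max}$. At most $|S|$ anchors have belief $V$, so
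$$b<|Y|\le|W^{\max}|+|S|\le2|W^{\max}|.\qquad\square$$

*Proof of Theorem 1.* By Lemma 4, the inclusion $L\subseteq L^{\min}$ is invariant, so the answer "losing" is correct. A returned FSC is winning by Lemma 3.

Lemma 4 also shows that $b<4|W^{\max}|$ throughout, and that the outer loop runs at most $|L^{\min}|+\log_2|W^{\max}|+3$ times. The inner loop runs at most $k$ times, since $V$ shrinks. Each evaluation of its condition makes at most $\max(k,b+1)$ probes. The total time is thus polynomial in $|\mathcal N|+\beta$.

In the probe that returns the FSC, $V=I$. Its anchors are winning and maximal in $H_L\supseteq\mathsf{Win}$, so they belong to $W^{\max}$. Lemma 3 now gives the memory bound. $\square$

One consequence is that MEMDPs are tractable whenever few environments conflict at each state. The conflicting environments may differ between states and need not be known.

**Corollary 1.** *Let $I_s$ be the union of the minimal losing beliefs at $s$ that have at least two elements. On any class of MEMDPs with $|I_s|=O(\log|\mathcal N|)$ for all $s$, Algorithm 2 runs in polynomial time.*

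Indeed, $s$ has at most $k+2^{|I_s|}$ minimal losing beliefs, and a maximal winning belief at $s$ is determined by its intersection with $I_s$.

**Corollary 2.** *Both antichains can be listed in time $n^{O(\log n)}$, where $n=|\mathcal N|+\beta$.*

The minimal true and maximal false points of a monotone Boolean function can be listed with $\mathrm{poly}(m)$ evaluations and $m^{O(\log m)}$ further time, where $m$ counts these points and the variables [11,12]. We apply this to each state. To evaluate $\langle s,J\rangle$, we run Algorithm 2 with this pair in place of $\langle s_0,I\rangle$, which leaves its time analysis unchanged.

### 4.2 One Antichain Does Not Suffice

**Theorem 2.** *Unless P = NP, the decision problem cannot be solved in time polynomial in $|\mathcal N|+|W^{\max}|$, nor in time polynomial in $|\mathcal N|+|L^{\min}|$. This holds already for reachability in MEMDPs that are acyclic apart from absorbing states.*

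Both reductions start from a CNF formula and use one environment per literal. In the first the policy chooses an assignment, and in the second chance does. For unsatisfiable formulas, the respective antichain is small. A fast algorithm could then decide satisfiability by being stopped when it runs too long.

### 4.3 POMDPs and Belief Support Games

The practical algorithm of [1] solves an abstraction, the *belief support game*. In $\langle s,J\rangle$, Player 1 picks an action $a$ and Player 2 picks an environment $j\in J$. A state $s'$ is drawn from $p_j(s,a)$, and play continues in $\langle s',J\cap E(s,a,s')\rangle$. Player 1 must reach the target almost surely. The border of the game is defined as in Definition 2, using the pairs from which Player 1 wins.

**Theorem 3.**

1. *Almost-sure reachability in POMDPs is PSPACE-hard even if, for each observation, either all nonempty belief supports are winning or none is.*
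2. *Unless P = NP, belief support games cannot be solved in time polynomial in $|\mathcal N|$ and the border size of the game, even for MEMDPs with four states.*

The POMDPs in the first part have antichains of linear size. Thus small antichains make MEMDPs tractable while POMDPs remain PSPACE-hard. By the second part, the game abstraction also loses the guarantee of Theorem 1.

## 5 Policy Problem

### 5.1 Memory in Terms of the Width

**Theorem 4.** *For a Rabin objective, if $\langle s_0,I\rangle$ is winning, then a deterministic FSC with at most $2k^2w$ memory states wins. Given $W^{\max}$, it can be computed in time polynomial in $|\mathcal N|+|W^{\max}|$.*

*Conversely, let $k=3m$ with $m\ge2$, and let $1\le w\le\binom{m}{\lfloor m/2\rfloor}$. There is a winning reachability MEMDP with $k$ environments and width $w$ in which every winning FSC, even a randomized one, has more than $k^2w/9$ memory states.*

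For the upper bound, run $\mathrm{Probe}(\mathsf{Win},s_0,I,|W^{\max}|)$. All anchors lie in $W^{\max}$, so there is no overflow. The hypothesis contains no losing pair, so the probe returns an FSC.

The witness for the lower bound forces the controller to remember three things at once: one of $w$ maximal beliefs, one of $m$ suspected environments, and its position in a sequence of $m+1$ actions.

### 5.2 Memory in the Worst Case

By Sperner's theorem, $w\le\binom{k}{\lfloor k/2\rfloor}=\Theta(2^k/\sqrt k)$. At this extreme, randomized controllers avoid the factor $k^2$, provided the state space is at most exponential.

**Theorem 5.** *Fix an integer $c\ge1$. Every winning reachability MEMDP with $k$ environments and at most $2^{k^c}$ states has a winning randomized FSC with $O(2^k/\sqrt k)$ memory states, where the constant depends only on $c$.*

*Conversely, for every $k\ge2$ there is a winning reachability MEMDP with $k$ environments and $O(k^2)$ states in which every winning FSC has at least $\binom{k}{\lfloor k/2\rfloor}$ memory states.*

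For the upper bound, we connect the maximal pairs to the target in logarithmically many rounds, in the manner of Borůvka's spanning tree algorithm. Only polynomially many of the beliefs used then lie below any one maximal belief. Such a family is at most a constant factor larger than the largest antichain.

For the lower bound, we modify the witness of [1] so that its first part can produce every belief of size $\lfloor k/2\rfloor$.

## 6 Conclusion

The two antichains of a MEMDP bound the time needed to solve it, and the winning antichain alone bounds the memory needed to win. The border can be exponential and includes unreachable beliefs, so Theorem 1 does not improve the worst-case running time. We have not implemented the algorithm.

Two questions remain open. Can the border in Theorem 1 be replaced by the border among reachable beliefs? Does Theorem 5 hold without a bound on the number of states?

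## A Proofs for Section 3

### A.1 Proof of Lemma 2

*Reusing paths.* Let $(z_0,J_0),\dots,(z_m,J_m)$ be a path in the knowledge graph, and let $E_t$ be the set $E(\cdot)$ of the edge leaving $(z_t,J_t)$. Safe actions stay safe for smaller beliefs, which gives two ways to reuse the path.

- **Replay.** Let $i\in P_0\subseteq J_0$ and $P_{t+1}=P_t\cap E_t$. By induction $i\in P_t\subseteq J_t$, and $(z_0,P_0),\dots,(z_m,P_m)$ is a path.
- **Constant replay.** If $i\in K$ and $K\subseteq J_t$ for all $t$, then $(z_0,K),\dots,(z_m,K)$ is a path.

*Construction.* Start with singleton blocks $\{x\}$, the sets $K_{\{x\}}=U_x$, and the nodes $(x,U_x)$. Properties (a)–(c) hold. We maintain them until (d) and acyclicity hold as well.

If (d) or acyclicity fails, there are distinct blocks $B_1,\dots,B_r$ with sets $K_1,\dots,K_r$ and links
$$(x_j,K_j)\to(y_{j+1},U_{y_{j+1}}),\qquad x_j,y_j\in B_j,\quad y_{r+1}=y_1.$$
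Here either $r\ge2$, or $r=1$ and $K_1$ is not contained in the set $E(\cdot)$ of the link. Rotate the indices so that $|K_1|$ is minimal.

Using (b), join these links into a path $\pi$ from $(x_1,K_1)$ to $(y_1,U_{y_1})$ that passes through every $(x_j,K_j)$. The *tour* is the replay of $\pi$ from $K_1$. Let $(y_1,K)$ be its last node. The sets along the tour decrease and are contained in the corresponding sets of $\pi$. Hence $i\in K\subseteq K_j$ for all $j$. If $r=1$, then $K\subsetneq K_1$.

Replace the $r$ blocks by their union $B$, and set $K_B=K$. Add to $N_i$ the nodes of the tour and all $(x,K)$ with $x\in B$.

*Property (a).* This holds by construction.

*Property (b).* Let $x,y\in B$. The old paths and the links lead from $(x,U_x)$ to $(x_1,K_1)$. The tour continues to $(y_1,K)$.

Let $B_l$ be the old block of $y$. The old paths and links also lead from $(y_1,U_{y_1})$ to $(y,K_l)$. By (a), all sets on this path contain $K$. Its constant replay leads from $(y_1,K)$ to $(y,K)$ through nodes of $N_i$.

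*Property (c).* Let $x\in B_j$. The sets of all added nodes lie on one chain from $K_1$ down to $K$.

If $K_j=K$, then $|K_1|\le|K|$, so the chain consists of $K$ alone. The node $(x,K)$ was already present, and $x$ gains nothing. Otherwise, the number of nodes that $x$ gains is at most
$$|K_1|-|K|+1\le|K_j|-|K|+1\le2(|K_j|-|K|).$$
In both cases (c) is preserved.

*Running time.* Each contraction strictly decreases $\sum_B|K_B|$, which is initially at most $k|Y|$. By (c), $|N_i|\leq 2k|Y|$ throughout. Links, cycles and paths are found by graph search on $N_i$. $\square$

### A.2 Proof of Lemma 3

Let $B$ be a sink block of environment $i$. We first show:

> (∗) If $x\in B$, the action $a$ is $H$-safe at $\langle s_x,K_B\rangle$, and $i\in E(s_x,a,s')$, then $s'=s_y$ for some $y\in B$, and $K_B\subseteq E(s_x,a,s')$.

By closedness, $\langle s',K_B\cap E(s_x,a,s')\rangle$ lies below an anchor $y$. Then $y\in Y_i$, and $(x,K_B)\xrightarrow{a}(y,U_y)$ is a link. Since $B$ is a sink, $y\in B$. The inclusion follows from Lemma 2(d).

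*Finding goals.* Let $\mathcal M_B$ be environment $i$ restricted to the states of $B$ and, in each state $s$, to the actions that are $H$-safe at $\langle s,K_B\rangle$. Some states may have no action. By (∗), no action leaves $\mathcal M_B$.

Recall that an *end component* is a strongly connected sub-MDP that its own actions cannot leave. A goal is an end component of $\mathcal M_B$ with an accepting set of states.

Conversely, take an end component that avoids $F$ and contains some $g\in G$, for a Rabin pair $(F,G)$. In $g$, choose any action of the component. In each other state, choose one that moves closer to $g$ with positive probability. The states reachable from $g$ under these choices form a goal.

It therefore suffices to compute, for each Rabin pair, the maximal end components that avoid $F$. This takes polynomial time [16, Ch. 10].

*Part 1.* Suppose that $\sigma$ wins from $\langle s_x,K_B\rangle$ for some $x\in B$. Consider its paths in environment $i$. By Lemma 1, (∗) and induction, none of them rules out an environment of $K_B$, and $\sigma$ only uses actions of $\mathcal M_B$.

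Almost surely, the states and actions used infinitely often form an end component [16, Ch. 10]. As $\sigma$ wins, some end component of $\mathcal M_B$ is accepting. Thus $B$ has a goal. Finally, $\langle s_x,K_B\rangle\in H$ because it lies below the anchor $x$.

*Part 2: the controller.* For every sink block $B$, fix a goal $(D,d)$. For each $s\in D$, fix an anchor $x(s)\in B$ with state $s$, and call $(x(s),K_B)$ a *goal node*.

A node of $N_i$ is *live* if it has a path in $N_i$ to a goal node. By Lemma 2(b) and the acyclicity of the links, every $(x,U_x)$ with $x\in Y_i$ is live. For each live non-goal node, fix the first edge of a shortest such path. Fix also a cyclic order on $I$.

The memory states at $s$ are the triples $(i,x,J)$ where $s_x=s$ and $(x,J)\in N_i$ is live. We call $i$ the *bet*. By Lemma 2(c), each anchor contributes at most $k(2k-1)$ triples. To win from anchor $x$, the controller starts in $(i,x,U_x)$ for any $i\in U_x$. In memory state $(i,x,J)$ it acts as follows.

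- At a non-goal node with fixed edge $(x,J)\xrightarrow{a}(y,J')$, it plays $a$. If the next state is $s_y$, it moves to $(i,y,J')$.
- At a goal node $(x(s),K_B)$, it plays $a=d(s)$. If the next state $s'$ has $p_i(s,a)(s')>0$, it moves to $(i,x(s'),K_B)$.
- For any other next state $s'$, it *restarts*. It takes a fixed anchor $y$ above $\langle s',J\cap E(s_x,a,s')\rangle$ and moves to $(i',y,U_y)$. Here $i'$ is the next element of $U_y$ after $i$ in the cyclic order.

*Part 2: correctness.* Let the true environment $j$ belong to the belief of the initial anchor. Every update preserves $j\in J$. So the intersection at a restart is nonempty, and the anchor $y$ exists by closedness.

Since $j\in U_y$ at every restart, the bet never skips $j$. Among any $k$ consecutive restarts, one therefore sets the bet to $j$.

Let $p$ be the least positive transition probability. After the bet is set to $j$, the controller reaches a goal node without restarting with probability at least $p^{|N_j|}$. From there it never restarts. Hence, almost surely, there are only finitely many restarts.

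After the last restart the bet is some $i$, possibly different from $j$. The distance to the goal nodes decreases in each step. So the run enters the goal $D$ of a sink block $B$ and stays there.

We have $j\in K_B$. By (∗), every transition of $D$ under $d$ in environment $i$ is also possible in environment $j$. From any goal node of $B$, each state of $D$ is thus reached within $|D|$ steps, without a restart, with probability at least $p^{|D|}$. Consequently, almost every run that remains in these goal nodes visits all of $D$ infinitely often. Since $D$ is accepting, the controller wins. $\square$

## B Proofs for Section 4

Let $\varphi$ be a CNF formula over $x_1,\dots,x_m$ with at least one clause and no empty clause. The environments $I$ are the $2m$ literals, and clauses are subsets of $I$. Let $P_j=\{x_j,\neg x_j\}$. A set of literals is *consistent* if it contains no $P_j$. The formula is satisfiable iff some consistent set meets every clause.

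*The time-out argument.* Suppose that a polynomial-time reduction produces instances whose answer determines whether $\varphi$ is satisfiable. Suppose also that some parameter of the instance is polynomial in $|\varphi|$ whenever $\varphi$ is unsatisfiable.

An algorithm that is polynomial in the input and this parameter then halts within a fixed polynomial time on all unsatisfiable formulas. We run it for that long and use its answer if it halts. Otherwise we answer "satisfiable". This shows P = NP.

### B.1 Proof of Theorem 2

In the MEMDPs below, a pair outside $\top$ and $\bot$ is winning iff some action has only winning successor pairs.

For a nonempty set $C$ of literals, the state $t_C$ has one action for each $\ell\in C$. This action leads to $\bot$ in environment $\ell$ and to $\top$ otherwise. So $\langle t_C,J\rangle$ is winning iff $C\not\subseteq J$. This state has $|C|$ maximal winning beliefs and one minimal losing belief.

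*The winning antichain.* We use the states $u_1,\dots,u_{m+1}$ and $t_C$ for the clauses $C$, starting in $u_1$.

- For $j\le m$, the state $u_j$ has an action for each $\ell\in P_j$. It leads to $\top$ in environment $\ell$ and to $u_{j+1}$ otherwise.
- In $u_{m+1}$, one action leads to $t_C$ for a uniformly random clause $C$.
- In $u_{m+1}$, there is also an action for each $j\in[m]$. It leads to $\bot$ in the environments of $P_j$ and to $\top$ otherwise.

Put $Z=I\setminus J$. Then $\langle u_{m+1},J\rangle$ is winning iff $Z$ meets all clauses or is inconsistent. Each earlier state $u_j$ adds a literal of $P_j$ to $Z$. Hence $\langle u_1,I\rangle$ is winning iff $\varphi$ is satisfiable.

If $\varphi$ is unsatisfiable, then $\langle u_j,J\rangle$ is winning iff $Z$ is inconsistent or meets some $P_l$ with $l\geq j$. Every state then has at most $2m$ maximal winning beliefs, and the time-out argument applies.

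*The losing antichain.* We use the states $v_1,\dots,v_{m+1}$, a state $v_\ell$ for each literal $\ell$, and the states $t_{P_j}$, starting in $v_1$.

- For $j\le m$, the state $v_j$ has one action. In environment $\ell\in P_j$ it leads to $v_\ell$. In all other environments it leads to $v_{x_j}$ or $v_{\neg x_j}$ uniformly. Both states continue to $v_{j+1}$.
- The state $v_{m+1}$ has an action for each clause $C$. It leads to $\bot$ in the environments of $C$, and otherwise to a uniformly random $t_{P_j}$.

Entering $v_\ell$ rules out exactly the negation of $\ell$. The pair $\langle v_{m+1},J\rangle$ is winning iff $J$ is consistent and disjoint from some clause. Hence $\langle v_1,I\rangle$ is winning iff $\varphi$ is unsatisfiable.

In that case, $\langle v_j,J\rangle$ is losing iff $J$ contains one of $P_1,\dots,P_{j-1}$. Every state then has at most $2m$ minimal losing beliefs, and the time-out argument applies again. $\square$

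### B.2 Proof of Theorem 3

*POMDPs.* Deciding whether given complete deterministic finite automata accept a common word is PSPACE-complete [17]. Take their disjoint union and give all its states the same observation. Add three observable states $s_0$, $\top$ and $\bot$.

- From $s_0$, the run moves to the initial state of a uniformly random automaton.
- Letters are actions and act as in the automata.
- The action *reset* leads from any automaton state to $s_0$.
- The action *stop* leads from a rejecting state to $\bot$. From an accepting state it leads to $\top$ or $s_0$, with probability $1/2$ each.

If a common word exists, every support of automaton states is winning. The policy resets, and after each visit to $s_0$ it plays that word followed by *stop*. This also wins from $s_0$.

Suppose no common word exists. A policy that reaches $\top$ from $s_0$ must play *stop*. The word played since the last visit to $s_0$ is rejected by some automaton, and the observations do not reveal which automaton was chosen. So $\bot$ is reached with positive probability, and $s_0$ is losing. Any step that may enter $\top$ from an automaton state may also enter $s_0$. Hence all nonempty supports of automaton states are losing.

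*Belief support games.* Take the states $h_0,h_1,\top,\bot$, starting in $h_0$. The states $h_0$ and $h_1$ have the same actions.

- The action $\mathit{ask}_j$ leads to $h_1$ in environment $x_j$ and to $h_0$ in environment $\neg x_j$. In all other environments it leads to either state uniformly.
- The action for a clause $C$ leads to $\bot$ in the environments of $C$ and to $\top$ otherwise.

If $\varphi$ is unsatisfiable, Player 1 plays every $\mathit{ask}_j$ once. The belief is then consistent, so it is disjoint from some clause, whose action wins. All pairs outside $\bot$ are winning, and the border has size $O(m)$.

If $\varphi$ is satisfiable, Player 2 fixes a satisfying assignment. He answers $\mathit{ask}_j$ with the true literal of $P_j$, so all true literals stay in the belief. He answers a clause action with a true literal of that clause. The target is never reached.

The time-out argument completes the proof. $\square$

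## C Proofs for Section 5

Both lower bounds use the following observation. Suppose that a path, together with a sequence of memory states, has positive probability in one environment. Then it has positive probability in every environment of its belief. A winning FSC therefore cannot continue it in a way that reaches $\bot$ in any of these environments.

### C.1 The Lower Bound of Theorem 4

*Construction.* Let $I$ be the disjoint union of $O=\{o_1,\dots,o_m\}$, $C=\{c_1,\dots,c_m\}$ and a set $R$ of size $m$. Choose a family $\mathcal G$ of $w$ subsets of $R$, each of size $\lfloor m/2\rfloor$. For $G\in\mathcal G$, $i\in[m]$ and $j\in[m+1]$, put
$$J(G,i,j)=G\cup\{o_i\}\cup\{c_l\mid j\le l\le m\}.$$
Note that $J(G,i,j)\subseteq J(G',i',j')$ iff $G=G'$, $i=i'$ and $j'\le j$.

In environment $e$, the initial state moves uniformly to $\top$ or to one of the states $s_G$ with $e\in G\cup O\cup C$. The states $s_G$ and further states $t_1,\dots,t_m$ all lead to a state $u$, which has the following actions.

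- The action *ask* leads to $t_i$ in environment $o_i$. In the environments of $C\cup R$ it leads to a uniformly random $t_i$.
- The action $(G,i,j)$ leads to $\bot$ in all environments outside $J(G,i,j)$. For $j\le m$, it leads to $\top$ in $c_j$ and back to $u$ in the other environments of $J(G,i,j)$. For $j=m+1$, it leads to $\top$ in all of $J(G,i,j)$.

*Width.* The pair $\langle u,G\cup O\cup C\rangle$ is winning: play *ask*, observe $t_i$, and then play $(G,i,1),\dots,(G,i,m+1)$.

If $J\cap R$ is contained in no member of $\mathcal G$, then $\langle u,J\rangle$ is losing. Indeed, *ask* never separates the environments of $R$, and every other action leads to $\bot$ in some environment of $J\cap R$.

So $u$, $s_G$ and $t_i$ each have exactly $w$ maximal winning beliefs. The pair $\langle s_0,I\rangle$ is winning, and the width is $w$.

*Memory.* Fix a winning FSC, a set $G\in\mathcal G$, and $i\in[m]$. In environment $o_i$, take a path with memory states that has positive probability and leads via $s_G$ to $\top$.

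An action $(G',i',j')$ may only be played when the belief is contained in $J(G',i',j')$. As $m\ge2$, the first action in $u$ is thus *ask*, which yields the belief $J(G,i,1)$.

With belief $J(G,i,j)$, the only permitted actions are *ask* and $(G,i,j')$ for $j'\le j$. In environment $o_i$, all of these except $(G,i,j)$ return to $u$ with the belief unchanged. For $j\le m$, the action $(G,i,j)$ yields the belief $J(G,i,j+1)$.

Hence, for every $j\in[m+1]$, some memory state $q(G,i,j)$ occurs in $u$ with belief $J(G,i,j)$ and plays $(G,i,j)$ with positive probability. If two triples share this memory state, each of their actions may be played under the other's belief. The two beliefs then contain each other, so the triples are equal. Thus
$$|Q|\ge w\,m(m+1)>k^2w/9.\qquad\square$$

### C.2 Proof of Theorem 5

We need a counting lemma. Its proof is Lubell's random chain argument [18]. Sharper bounds are known for constant $\tau$ [19].

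**Lemma 5.** *Let $\mathcal F$ be a family of subsets of $I$ in which every member contains at most $\tau$ members. For every integer $d\ge1$,*
$$|\mathcal F|\le\big(d+\tau\,d!\,(4/k)^d\big)\binom{k}{\lfloor k/2\rfloor}+e^{-k/8}2^k.$$

*Proof.* By Hoeffding's inequality, at most $e^{-k/8}2^k$ sets have size below $k/4$. Remove them from $\mathcal F$.

Order $I$ uniformly at random, and let $X$ count the initial segments that belong to $\mathcal F$. Then
$$\mathbb E[X]=\sum_{J\in\mathcal F}\binom{k}{|J|}^{-1}\ge|\mathcal F|\Big/\binom{k}{\lfloor k/2\rfloor}.$$

Condition on $J$ being the largest initial segment in $\mathcal F$. The order inside $J$ is still uniform. At most $d$ initial segments $J'\subseteq J$ have $|J|-|J'|<d$. Each other member $J'\subseteq J$ is an initial segment with probability
$$\binom{|J|}{|J'|}^{-1}\le\binom{|J'|+d}{d}^{-1}\le d!\,(4/k)^d.$$
Hence $\mathbb E[X]\le d+\tau\,d!\,(4/k)^d$. $\square$

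*Choosing the beliefs.* Take $W^{\max}$ as the set of anchors. For winning pairs, write $\langle s,J\rangle\to_i\langle s',J'\rangle$ if some $\mathsf{Win}$-safe action $a$ at $\langle s,J\rangle$ has $i\in J\cap E(s,a,s')\subseteq J'$.

Every anchor $x$ with $i\in U_x$ has a $\to_i$-path $\pi_x$ to a pair with a target state, along which the beliefs form a decreasing chain. To obtain it, follow a successful path of a winning policy in environment $i$ and apply Lemma 1.

We build a set $M\subseteq\mathsf{Win}$, starting from $W^{\max}$ and treating each environment $i$ in turn. The anchors containing $i$ are partitioned into a *finished* class and several *basins*, each with a root. We maintain two invariants:

- Every finished anchor has a $\to_i$-path in $M$ to a target state.
- Every anchor in a basin has a $\to_i$-path in $M$ to the root of that basin.

Initially, the anchors at target states are finished, and all other anchors form singleton basins.

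In one *round*, we do the following for every basin, with root $x$. Let $z$ be the first pair on $\pi_x$ that lies below an anchor $y$ outside the basin. It exists, because the last pair lies below a finished anchor. It is not the first pair, because $x$ is maximal. Add to $M$ all pairs before $z$. Replacing $z$ by $y$ gives a path in $M$ from $x$ to $y$. Draw an arrow from the basin to the class of $y$.

Basins whose arrows eventually lead to the finished class now join it. Every other connected component of the arrows contains exactly one cycle, which has at least two basins and is reachable from the whole component. Merge each such component into one basin, and take its root from a basin on the cycle.

The invariants are preserved, and the number of basins at least halves. After at most $1+\log_2|W^{\max}|$ rounds, all anchors containing $i$ are finished.

*Counting.* A pair added for a basin lies only below anchors of that basin. The beliefs added for one basin in one round form a chain of nonempty sets. So each round adds at most $k$ pairs below any given anchor.

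Summing over all environments and using $|W^{\max}|\le|S|2^k$, the number of pairs of $M$ below any anchor is at most
$$\tau=1+k^2(1+k+\log_2|S|)=O(k^{c+2}).$$
Every pair of $M$ lies below an anchor. For each state $s$, Lemma 5 therefore applies to $\{J\mid\langle s,J\rangle\in M\}$. With $d=c+2$, it bounds the size of this family by $O(2^k/\sqrt k)$.

*The controller.* Its memory states at $s$ are the pairs $\langle s,J\rangle\in M$, and it starts in $\langle s_0,I\rangle$. It plays uniformly among the $\mathsf{Win}$-safe actions, which exist by Lemma 1. After a transition $(s,a,s')$, it picks uniformly among the pairs of $M$ above $\langle s',J\cap E(s,a,s')\rangle$. These include an anchor.

The true environment $i$ always belongs to $J$. From every reachable configuration, the controller thus moves with positive probability to an anchor containing $i$. From there it follows a $\to_i$-path to the target with positive probability. The induced Markov chain is finite, so the target is reached almost surely.

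*The lower bound.* Let $I=[k]$ and $h=\lfloor k/2\rfloor$. The first part of the MEMDP has the states $(t,n)$ with $0\le n\le h$ and $0\le t-n\le k-h$, and starts in $(0,0)$.

For $t<k$, the only action in $(t,n)$ chooses uniformly among those of $(t+1,n+1)$ and $(t+1,n)$ that exist. In environment $t+1$, the move to $(t+1,n)$ is redirected to $\top$. The beliefs that occur in $g_1=(k,h)$ are exactly the subsets of size $h$.

The second part is the guessing phase of [1]. In $g_l$, for $l\in[h]$, guessing $i$ leads to $\top$ in environment $i$ and to $g_{l+1}$ otherwise, where $g_{h+1}=\bot$. Guessing all members of the belief wins.

Suppose that a memory state $q$ of a winning FSC occurs in $g_1$ with beliefs $J$ and $J'$. Take any sequence of $h$ guesses that the FSC produces with positive probability from $q$ when every guess fails. An environment of $J\cup J'$ missing from this sequence would reach $\bot$ with positive probability. Hence $|J\cup J'|\le h$, so $J=J'$. The FSC therefore has at least $\binom kh$ memory states. $\square$
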